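# Shot noise, infinite divisibility and diffusion limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which one-dimensional diffusions are limits of Poissonian shot noise when the response to an event may have any random shape. These are the diffusions with infinitely divisible finite-dimensional laws. For regular diffusions with continuous coefficients, we prove that the noise must be either additive or of square-root type. If the drift is Lipschitz and the process starts from an interior point, the classification is complete: the drift must be affine, which leaves the Ornstein–Uhlenbeck and Feller models. For ergodic diffusions with additive noise and Lipschitz drift, the drift must be affine whatever the initial law. This rigidity fails for square-root diffusions started at the boundary or in equilibrium. For $0<\delta\le1$, we give an infinite-dimensional family of ergodic diffusions $dY=(\delta-Y\ell(Y))dt+\sqrt{2Y}\,dW$ with nonlinear drift that are infinitely divisible in both situations. Started from zero, each is an almost sure, locally uniform limit of nonnegative, uncentred shot noise with homogeneous Poisson input, and the firing times converge.

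## 1 Introduction

A shot noise adds up the responses of a linear system to events arriving at random times. In neuroscience, the events are presynaptic spikes and the sum is a membrane voltage, a current or a conductance. The basic example is Stein's model [1],

$$X(t)=\sum_{\tau_k\le t}J_k\,e^{-\alpha(t-\tau_k)},\tag{1}$$

with Poisson times $\tau_k$ of rate $\lambda$ and independent, identically distributed (i.i.d.) amplitudes $J_k$. Firing statistics are easier to study for diffusions, so $X$ is usually replaced by one. When excitation and inhibition are both present, a limit theorem supports this step and yields the Ornstein–Uhlenbeck (OU) process [2].

Tamborrino and Lansky [3] showed that this justification is lost when $J_k\ge0$. The limits are then Lévy-driven OU processes, and a Gaussian limit requires negative jumps. They conjectured that nonnegative amplitudes can never meet the infinitesimal moment conditions for a diffusion limit. This follows from Hölder's inequality,

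$$\lambda\mathbb E[J^2]\le(\lambda\mathbb E[J])^{2/3}(\lambda\mathbb E[J^4])^{1/3}.$$

The obstruction is tied to the exponential response in (1), whereas shot noise has long been studied with general random responses [4, 5]. Two questions therefore remain. Which diffusions are limits of shot noise at all? Which can be produced by excitation alone?

Limits of Poissonian shot noise are infinitely divisible processes. Gaussian diffusions have this property, and so does the Feller square-root diffusion, by the additivity discovered by Shiga and Watanabe [6]. Pitman and Yor [7] represented squared Bessel processes as Poisson sums of excursions; see also Rosiński [8]. Eisenbaum and Kaspi [9] characterised the infinitely divisible squares of Gaussian processes. Time inversion of squared Bessel processes [10] gives infinitely divisible diffusions with nonlinear drift, but these are transient.

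The available converse results start from a stronger hypothesis. In [6], and in the work of Duffie, Filipović and Schachermayer [11], the process is shown to be affine when it splits into arbitrarily many independent *Markov* components. Wolpert and Brown [12] state a classification of stationary, reversible, infinitely divisible chains on the nonnegative integers, and their argument (Section 2.1.3 there) also applies the Markov property to the convolution roots. Nothing forces the components of a shot noise to be Markov, so these results do not answer our questions.

Here we make no assumption on the components. We first prove that the infinitesimal variance of a regular infinitely divisible diffusion is affine (Theorem 1). For Lipschitz drifts, we then prove that the drift is affine in two cases: when the process starts from an interior point (Theorem 2), and when it is ergodic with constant infinitesimal variance (Theorem 3). Our main result, Theorem 4, shows that the corresponding statement is false for square-root diffusions started at zero or in equilibrium. For instance, the solution of

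$$dY=\Big(\frac1{1+Y}-Y\Big)dt+\sqrt{2Y}\,dW,\qquad Y(0)=0,$$

is a limit of purely excitatory shot noise, and its stationary version is infinitely divisible. To our knowledge, these are the first stationary infinitely divisible diffusions on the line other than the OU and Feller processes.

## 2 Poissonian shot noise with random responses

By a *shot noise* we mean a process

$$X(t)=d(t)+\sum_kR_k(t-\tau_k),\qquad t\ge0.\tag{2}$$

Here $d$ is deterministic, the pairs $(\tau_k,R_k)$ form a Poisson point process with finitely many $\tau_k$ below any given time, and the responses $R_k$ vanish on the negative axis. We call $X$ *excitatory with rate $\lambda$* if $d=0$, the $\tau_k$ form a homogeneous Poisson process of rate $\lambda$ on $(0,\infty)$, and the $R_k$ are nonnegative, i.i.d. and independent of the times.

A process is *infinitely divisible* (ID) if all its finite-dimensional laws are. Each process (2) is ID, and the property passes to limits of finite-dimensional laws. Conversely, every ID process is such a limit: place a Poisson number of events, with mean $n$, at time zero, and draw the responses from the $n$th convolution root. Necessary conditions for infinite divisibility thus apply to every choice of rates, responses, signs and centring.

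The candidate limits are solutions of

$$dY(t)=b(Y(t))\,dt+\sqrt{a(Y(t))}\,dW(t)\tag{3}$$

in a closed interval $I$, possibly unbounded, with nonempty interior. We say that $Y$ is a *regular diffusion* if:

- $a$ and $b$ are continuous on $I$, and $a>0$ in the interior;
- equation (3) has a non-exploding $I$-valued solution from every point of $I$;
- the law of $Y(t)$ has support $I$ for every $t>0$.

We call $Y$ *ergodic* if (3) has an invariant probability law. In the cases considered below, the law of $Y(t)$ then converges to it in total variation [13, Section V.54].

Suppose that $b$ is Lipschitz with constant $K>0$, and that either $a$ is constant or $a(x)=2x$ on $[0,\infty)$. Then pathwise uniqueness and the comparison theorem hold [14, Section IX.3]. By comparison and Gronwall's lemma, solutions from $x$ and $y$ driven by the same noise satisfy

$$\mathbb E|Y^x(s)-Y^y(s)|\le e^{Ks}|x-y|.\tag{4}$$

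We write $\mathbb P_x$ and $\mathbb E_x$ for the law and expectation when $Y(0)=x$.

## 3 Restrictions on the diffusion limits

### 3.1 The infinitesimal variance

**Theorem 1.** *Let $Y$ be a regular ID diffusion, with any initial law. After an affine change of the state variable, either $I=\mathbb R$ and $a\equiv1$, or $I=[0,\infty)$ and $a(x)=2x$.*

*Proof.* See Section 6.1.

**Remark 1.** Theorem 1 excludes the Jacobi model [15], with $a(x)=\sigma^2(V_E-x)(x-V_I)$, and the inhomogeneous geometric Brownian motion [16], with $a(x)=\sigma^2(x-V_I)^2$. No choice of drift makes either of them a limit of processes (2). The statement concerns linear superposition, and does not cover jump models whose amplitudes depend on the current voltage.

### 3.2 The drift

**Theorem 2.** *Let $Y$ be a regular diffusion with Lipschitz drift, started from a deterministic point in the interior of $I$. Then $Y$ is ID if and only if both $a$ and $b$ are affine.*

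*Proof.* See Section 6.2.

An ID stationary process need not remain ID when its initial value is fixed, so Theorem 2 gives no information about equilibrium. For additive noise, a different argument applies.

**Theorem 3.** *Let $Y$ be an ergodic diffusion on $\mathbb R$ with constant $a>0$, Lipschitz drift and any initial law. If $Y$ is ID, then $b(x)=\mu-\alpha x$ for some $\mu\in\mathbb R$ and $\alpha>0$.*

*Proof.* See Section 6.3.

## 4 Diffusion limits of excitatory shot noise

### 4.1 Sufficient conditions

We now turn to square-root noise started from the boundary. Write the drift as a constant input minus a leak with state-dependent rate $\ell$:

$$dY(t)=\big(\delta-Y(t)\ell(Y(t))\big)dt+\sqrt{2Y(t)}\,dW(t).\tag{5}$$

Define

$$h(x)=\exp\Big(-\frac12\int_0^x\ell(y)\,dy\Big),\qquad U(x)=\frac{x\ell(x)^2}{4}-\frac{x\ell'(x)+\delta\ell(x)}2.\tag{6}$$

These functions satisfy $xh''+\delta h'=Uh$.

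**Theorem 4.** *Let $0<\delta\le1$, let $\ell\in C^1[0,\infty)$ be nonnegative and nonincreasing, and assume that $U$ is concave. Let $Y$ solve (5) with $Y(0)=0$.*

1. *The process $Y$ is ID.*
2. *On a probability space carrying a copy of $Y$, there are excitatory shot noise processes $X_1\le X_2\le\cdots$, with continuous responses and rates $\lambda_n\to\infty$, such that, for every $T>0$,*
$$\sup_{t\le T}|X_n(t)-Y(t)|\to0\qquad\text{almost surely and in }L^1.$$
*For every threshold $S>0$, the firing times $\inf\{t:X_n(t)>S\}$ decrease almost surely to $\inf\{t:Y(t)>S\}$.*
3. *If $x^{\delta-1}h(x)^2$ is integrable on $(0,\infty)$, then $Y$ is ergodic and the stationary solution of (5) is ID.*

*Proof.* See Section 6.5.

The theorem is obtained from a discrete statement by a scaling limit. Let $(N_i)$ be the Galton–Watson process with immigration defined by

$$N_0=0,\qquad\mathbb E[z^{N_{i+1}}\mid N_i=n]=(2-z)^{-n-\delta}.\tag{7}$$

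A positive sequence $(u_n)_{n\ge0}$ is *log-convex* if $u_n^2\le u_{n-1}u_{n+1}$ for all $n\ge1$.

**Proposition 1.** *Let $0<\delta\le1$, and let $u^{(1)},\dots,u^{(m)}$ be bounded, positive, log-convex sequences. The law of $(N_1,\dots,N_m)$, reweighted by $\prod_{i=1}^m u^{(i)}_{N_i}$ and normalised, is compound Poisson.*

*Proof.* See Section 6.4.

**Remark 2.** For $m=1$, Proposition 1 reduces to the infinite divisibility of log-convex laws on the nonnegative integers, a classical consequence of Kaluza's theorem [17] and a discrete form of the Goldie–Steutel theorem [18]. Our proof also uses the classical fact that termwise products of renewal sequences are renewal sequences [19]. The additional step is to let the coefficients be generating functions of the whole past, and to show that the transition (7) preserves the renewal property in this setting.

### 4.2 Examples

Take $\ell(x)=\beta+\gamma/(1+x)$, with $\beta,\gamma>0$. The drift is $\delta-\beta x-\gamma x/(1+x)$, and

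$$U(x)=\frac{\beta^2x}{4}+\frac{\beta(\gamma-\delta)}2-\frac{\gamma(2\beta+2\delta-2-\gamma)}{4(1+x)}-\frac{\gamma(\gamma+2)}{4(1+x)^2}.$$

All parts of Theorem 4 therefore apply when $0<\delta\le1$ and $0<\gamma\le2(\beta+\delta-1)$. The stationary density is proportional to $x^{\delta-1}e^{-\beta x}(1+x)^{-\gamma}$. The choice $\delta=\beta=\gamma=1$ gives the example in the Introduction.

For these parameters, $\ell>0$, $\ell'<0$ and $U''<0$ everywhere. Given any $\varphi\in C_c^\infty(0,\infty)$, the hypotheses thus remain valid for $\ell+\varepsilon\varphi$ when $|\varepsilon|$ is small. This yields an infinite-dimensional family of ergodic examples for each $\delta\in(0,1]$. Their drifts are Lipschitz and not affine, so by Theorem 2 none of them is ID when started from a point $x_0>0$.

Some restriction on the drift is needed in Theorem 4. For $\ell(x)=x$, the stationary density is proportional to $x^{\delta-1}e^{-x^2/2}$. Its tail is too light for a non-Gaussian ID law [20, Theorem 26.1].

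## 5 Discussion

Matching the first two infinitesimal moments of a jump model can produce a wide range of diffusions. Theorems 1–3 show how few of them can arise by adding independent inputs. In particular, among regular leaky integrate-and-fire diffusions with linear leak and an interior reset value, only the OU and Feller models arise in this way.

Theorem 4 shows that linear summation does not imply a linear drift. A Poisson sum of independent nonnegative responses can be exactly a Markov diffusion with a saturating leak. Hence a nonlinear drift estimated from a stationary recording does not, by itself, establish any interaction between the inputs.

For square-root diffusions started at zero or in equilibrium, our condition on the drift is sufficient, and we do not claim that it is necessary. We leave open whether stationary examples with nonlinear drift exist for $\delta>1$. The response law in Theorem 4 is obtained from the Lévy measure of $Y$, and we have no closed form for it.

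## 6 Proofs

### 6.1 Proof of Theorem 1

Fix $t>0$, and put $\xi=Y(t)$ and $V=a(\xi)$.

*Step 1: the pair $(\xi,V)$ is ID.* For each $k$, the vector

$$\Big(\xi,\ \frac{Y(t+\varepsilon)-Y(t)}{\sqrt\varepsilon},\ \dots,\ \frac{Y(t+k\varepsilon)-Y(t+(k-1)\varepsilon)}{\sqrt\varepsilon}\Big)$$

is a linear image of an ID vector. By continuity of the coefficients and paths, it converges in law, as $\varepsilon\to0$, to $(\xi,\sqrt V\,G_1,\dots,\sqrt V\,G_k)$. Here the $G_j$ are i.i.d. standard normal and independent of $\xi$. The limit is ID and has characteristic function $\Phi(u,|v|^2/2)$, where

$$\Phi(u,w)=\mathbb E[e^{iu\xi-wV}],\qquad u\in\mathbb R,\ w\ge0.$$

Fix $m\in\mathbb N$. The $m$th convolution roots of these laws are consistent in $k$. They define a sequence $(\xi',\eta_1,\eta_2,\dots)$ with characteristic functions $\Phi(u,|v|^2/2)^{1/m}$. Conditionally on $\xi'$, every vector $(\eta_1,\dots,\eta_k)$ is therefore spherically symmetric.

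An infinite sequence with spherically symmetric initial segments is conditionally i.i.d. normal, with mean zero and variance $V'=\lim_k k^{-1}\sum_{j\le k}\eta_j^2$ (Kingman [21]). Applying this conditionally on $\xi'$ gives

$$\Phi(u,v^2/2)^{1/m}=\mathbb E[e^{iu\xi'+iv\eta_1}]=\mathbb E[e^{iu\xi'-v^2V'/2}].$$

Thus $(\xi,V)$ has the law of a sum of $m$ independent copies of $(\xi',V')$.

*Step 2: the function $a$ is affine.* By regularity, the support $\Gamma$ of $(\xi,V)$ is the graph of $a$ over $I$. Let $\nu$ be the Lévy measure of this pair. If $y\ne0$ belongs to the support of $\nu$, then $\Gamma+y\subset\Gamma$. To see this, split off the compound Poisson factor corresponding to a small ball around $y$, whose support is stable under adding $y$.

Suppose that $\nu$ is infinite. Choose nonzero $y_n\to0$ in its support such that $y_n/|y_n|$ converges to a unit vector $e=(e_1,e_2)$. Adding $\lfloor r/|y_n|\rfloor y_n$ and using that $\Gamma$ is closed, we obtain $\Gamma+re\subset\Gamma$ for all $r\ge0$. If the Gaussian covariance is nonzero, the same inclusion holds for a unit vector $e$ in its range.

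In either case $e_1\ne0$, because $\Gamma$ is a graph. Hence $I$ is unbounded and

$$a(x+re_1)=a(x)+re_2,\qquad x\in I,\ r\ge0,$$

so $a$ is affine.

In the remaining case, the law is a translate of a compound Poisson law. Then $\Gamma-(x_1,a(x_1))$ is closed under addition for some $x_1\in I$. So $I$ is unbounded, and the continuous function $a(x_1+\cdot)-a(x_1)$ is additive on $I-x_1$. Again $a$ is affine.

*Step 3: the endpoint.* If $I=\mathbb R$, positivity makes $a$ constant. Otherwise we may assume $I=[0,\infty)$, and it remains to show that $a(0)=0$.

Suppose that $a(0)>0$. The scale function

$$p(x)=\int_0^x\exp\Big(-\int_0^y\frac{2b(r)}{a(r)}\,dr\Big)dy$$

is then $C^2$ on $I$, and $p(Y)$ is a nonnegative continuous local martingale for a solution started at any fixed $x$. It converges to a finite limit, and its total quadratic variation $\int_0^\infty(p'^2a)(Y(t))\,dt$ is finite. Since $p'^2a$ is bounded below on compact sets, $Y(t)\to\infty$ almost surely. Fatou's lemma gives $p(\infty)\le p(x)$, which is impossible because $p$ is strictly increasing.

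A rescaling of the state now gives the stated forms. ∎

### 6.2 Proof of Theorem 2

Suppose that $a$ and $b$ are affine. The argument of Step 3 above, stopped at an interior level, shows that $a$ vanishes at every finite endpoint of $I$. So $Y$ is either Gaussian or an affine image of a solution of $dZ=(\delta+\kappa Z)dt+\sqrt{2Z}\,dW$ with $Z(0)=x$. The latter has the law of a sum of $m$ independent solutions with $(\delta/m,x/m)$ in place of $(\delta,x)$ [6]. In both cases $Y$ is ID.

Conversely, suppose that $Y$ is ID. By Theorem 1, we may assume $a\equiv1$ or $a(x)=2x$. Put $m_s(x)=\mathbb E_x[Y(s)]$. Since

$$b(x)=\lim_{s\to0}\frac{m_s(x)-x}{s},$$

it is enough to prove that each $m_s$ is affine.

Let $a\equiv1$. Gronwall's lemma gives $\sup_{t\le T}|Y(t)|\le C(1+\sup_{t\le T}|W(t)|)$. Every finite linear combination $\zeta$ of values of $Y$ thus satisfies $\mathbb E[e^{c\zeta^2}]<\infty$ for some $c>0$. An ID variable with this property is Gaussian [20, Theorem 26.1]. So $Y$ is a Gaussian process, and $m_s(Y(1))=\mathbb E[Y(1+s)\mid Y(1)]$ is affine in $Y(1)$. By (4) and regularity, $m_s$ is affine.

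From now on, let $a(x)=2x$ and $Y(0)=x_0>0$.

*Step 1: exponential reweighting moves the starting point.* For $x>0$, $w>-1$ and small $t>0$, let $\mathbb P_x^{t,w}$ be $\mathbb P_x$ reweighted by $e^{-wY(t)/t}$ and normalised. Put $x_w=x(1+w)^{-2}$. We claim that

$$\mathbb E_x^{t,w}|Y(t)-x_w|\to0\qquad\text{as }t\to0.\tag{8}$$

Since a nonnegative solution starts from zero, $b(0)\ge0$. By comparison, $Y$ lies between the square-root diffusions $Z$ with drifts $b(0)+\kappa y$, $\kappa=\pm K$. With $q_t=(e^{\kappa t}-1)/\kappa$, their Laplace transforms are

$$\mathbb E_x[e^{-zZ(t)}]=(1+zq_t)^{-b(0)}\exp\Big(-\frac{xze^{\kappa t}}{1+zq_t}\Big),\qquad z>-1/q_t.$$

Both bounds lead to the same limit, so

$$C_t(w):=t\log\mathbb E_x[e^{-wY(t)/t}]\longrightarrow-\frac{xw}{1+w},\qquad w>-1.$$

The functions $C_t$ are convex, and hence $\mathbb E^{t,w}_x[Y(t)]=-C_t'(w)\to x_w$. For $\varepsilon,\eta>0$, Markov's inequality gives

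$$\mathbb P_x^{t,w}(Y(t)\le x_w-\varepsilon)\le\exp\frac{\eta(x_w-\varepsilon)+C_t(w+\eta)-C_t(w)}{t}.$$

For small $\eta$, the numerator has a negative limit. As $Y\ge0$, it follows that $\mathbb E_x^{t,w}[(x_w-Y(t))^+]\to0$. Together with the convergence of the means, this proves (8).

Let $F$ be a continuous function of finitely many coordinates of a path, with at most linear growth. By (4), the map $y\mapsto\mathbb E_y[F(Y)]$ is continuous and has at most linear growth. The Markov property and (8) give

$$\mathbb E_x^{t,w}[F(Y(t+\cdot))]\to\mathbb E_{x_w}[F(Y)].\tag{9}$$

Reweighting an ID vector by an integrable exponential of a linear form preserves infinite divisibility. Taking $x=x_0$ in (9) and letting $w$ range over $(-1,\infty)$, we conclude that $\mathbb P_x$ is ID for every $x>0$.

*Step 2: complete monotonicity.* Fix $x,s>0$ and $t_1,\dots,t_n>0$. Put $\sigma_j=t_1+\dots+t_j$ and $A=\sum_{j=1}^n Y(\sigma_j)/t_j$. Under $\mathbb P_x$, the pair $(A,Y(\sigma_n+s))$ is nonnegative, integrable and ID. Differentiating its Laplace exponent gives

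$$\frac{\mathbb E_x[Y(\sigma_n+s)e^{-wA}]}{\mathbb E_x[e^{-wA}]}=c+\int y_2e^{-wy_1}\,\nu(dy_1,dy_2),\tag{10}$$

where $c\ge0$ and the Lévy measure $\nu$ is carried by $[0,\infty)^2$. The ratio is thus completely monotone in $w>0$.

Divide its numerator and denominator by $\mathbb E_x[e^{-wY(t_1)/t_1}]$, and let $t_1\to0$. By (9), the limit is the same ratio with starting point $x_w$ and time steps $t_2,\dots,t_n$. Letting $t_2,\dots,t_n$ tend to zero in turn, we obtain $m_s(x(1+w)^{-2n})$.

Finite pointwise limits preserve complete monotonicity. Replacing $w$ by $w/(2n)$ and letting $n\to\infty$ shows that $w\mapsto m_s(xe^{-w})$ is completely monotone on $(0,\infty)$ for every $x>0$. By Bernstein's theorem and the uniqueness of its representing measure, there is a single positive measure $\rho$ such that

$$m_s(x)=\int_{[0,\infty)}x^p\,\rho(dp),\qquad x>0.$$

Here $m_s(0)=\rho(\{0\})$, so (4) yields

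$$\int_{(0,\infty)}x^{p-1}\rho(dp)\le e^{Ks}\qquad\text{for all }x>0.$$

Letting $x\to0$ excludes mass on $(0,1)$, and letting $x\to\infty$ excludes mass on $(1,\infty)$. Hence $m_s$ is affine. ∎

### 6.3 Proof of Theorem 3

Rescale so that $a\equiv1$. The stationary process is the limit in law of $Y(t+\cdot)$ as $t\to\infty$, so we may assume that $Y$ is stationary. Its marginal density is $\pi=e^{2B}$ for a suitable primitive $B$ of $b$. The characteristic function $\hat\pi$ has no zeros, since $\pi$ is ID.

Choose a version of $b'$ bounded by $K$. In this proof only, put $U=(b^2+b')/2$. Then

$$-K/2\le U(x)\le C(1+x^2),\qquad|U(x+y)-U(x)|\le K|y||b(x)|+K^2y^2/2+K.\tag{11}$$

The Lipschitz bound also gives $\pi(x)e^{2yb(x)}\le\pi(x+y)e^{Ky^2}$. Integrating in $x$, we find

$$\mathbb E[e^{2yb(Y(0))}]\le e^{Ky^2},\qquad y\in\mathbb R.\tag{12}$$

*Step 1: a short-time expansion.* Fix $\varphi\in C_c^\infty(0,1)$. For $0<\varepsilon\le1$, put $g(t)=\varphi(t/\varepsilon)$ and

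$$H=\int_0^\varepsilon g'\,dY=-\int_0^\varepsilon g''(t)Y(t)\,dt.$$

The pair $(Y(0),H)$ is ID, as a limit of linear images of ID vectors.

By Girsanov's theorem and the Itô–Tanaka formula, $\mathbb P_x$ has density

$$\exp\Big(B(\omega(\varepsilon))-B(x)-\int_0^\varepsilon U(\omega(t))\,dt\Big)$$

with respect to Wiener measure from $x$ on $[0,\varepsilon]$. A shift by $sg$ does not move the endpoints. The Cameron–Martin formula therefore gives, for real $u$ and $s$,

$$\mathbb E[e^{iuY(0)+sH}]=e^{s^2\|g'\|_2^2/2}\,\mathbb E[e^{iuY(0)-D_\varepsilon(s)}],\tag{13}$$

where

$$D_\varepsilon(s)=\varepsilon\int_0^1\big[U(Y(\varepsilon r)+s\varphi(r))-U(Y(\varepsilon r))\big]dr.$$

By (11), (12), stationarity and Jensen's inequality, each exponential moment of $|D_\varepsilon(s)|/\varepsilon$ is bounded uniformly in $\varepsilon$. In particular, the expectations in (13) exist.

For $F\in L^1(\pi)$, we have $F(Y(t))\to F(Y(0))$ in $L^1$ as $t\to0$. This follows from stationarity by approximating $F$ with bounded continuous functions. Combining this with the moment bound, we obtain

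$$\frac{1-e^{-D_\varepsilon(s)}}{\varepsilon}\to V_s(Y(0))\ \text{ in }L^1,\qquad V_s(x)=\int_0^1[U(x+s\varphi(r))-U(x)]\,dr.$$

Let $\kappa_\varepsilon(u,s)$ be the Lévy–Khintchine exponent of the left-hand side of (13), which is defined for all real $s$ [20, Theorem 25.17]. It is continuous in $u$ and real at $u=0$, and this fixes the branch of the logarithm. Locally uniformly in $u$,

$$\kappa_\varepsilon(u,s)=\log\hat\pi(u)+\frac{s^2}2\|g'\|_2^2-\varepsilon\,\frac{\mathbb E[e^{iuY(0)}V_s(Y(0))]}{\hat\pi(u)}+o(\varepsilon).\tag{14}$$

*Step 2: a fourth difference.* Let $(c_{-2},\dots,c_2)=(1,-4,6,-4,1)$. These weights annihilate polynomials of degree at most three. Denoting the Lévy measure of $(Y(0),H)$ by $\nu_\varepsilon$, we therefore have

$$\sum_jc_j\kappa_\varepsilon(u,j)=\int e^{iuy}\big(2\sinh(\eta/2)\big)^4\,\nu_\varepsilon(dy,d\eta).$$

This is a positive definite function of $u$. By (14), after division by $\varepsilon$ it converges to the continuous function

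$$-\frac{\mathbb E[e^{iuY(0)}G(Y(0))]}{\hat\pi(u)},\qquad G(x)=\int_0^1\sum_jc_jU(x+j\varphi(r))\,dr.$$

By Bochner's theorem, the limit is the Fourier transform of a finite positive measure $\rho$. Thus $-G\pi=\pi*\rho\ge0$, so $G\le0$ almost everywhere.

*Step 3: conclusion.* Let $\tilde U$ be the convolution of $U$ with a nonnegative, smooth, compactly supported mollifier. Then

$$\int_0^1\sum_jc_j\tilde U(x+j\varphi(r))\,dr\le0$$

for all $x$ and all $\varphi$. Letting $\varphi$ converge boundedly to a constant $y$, dividing by $y^4$ and letting $y\to0$, we get $\tilde U^{(4)}\le0$.

So $\tilde U''$ is concave on $\mathbb R$. If it were not constant, $\tilde U$ would tend to $-\infty$ in one direction, contrary to (11). Each $\tilde U$ is thus a polynomial of degree at most two, and the same holds for $U$ almost everywhere.

The function $\psi=e^B$ is positive and square integrable, and it solves $\psi''=2U\psi$. This rules out a constant $U$. Since $U$ is bounded below, its quadratic coefficient is positive. Then $\psi$ is a positive eigenfunction of a harmonic oscillator, and so it is the Gaussian ground state. Hence $b=\psi'/\psi$ is affine with negative slope. ∎

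### 6.4 Proof of Proposition 1

Let $\mathcal P$ be the set of formal power series in $s_1,\dots,s_m$ with nonnegative coefficients. Call $(v_n)_{n\ge0}$ a *renewal sequence over $\mathcal P$* if

$$\sum_{n\ge0}v_nz^n=\frac1{1-\sum_{n\ge1}f_nz^n}\qquad\text{with all }f_n\in\mathcal P.$$

Kaluza's theorem [17] states that a positive log-convex sequence with $u_0=1$ has this form with real $f_n\ge0$.

**Lemma 1.** *The termwise product of two renewal sequences over $\mathcal P$ is a renewal sequence over $\mathcal P$.*

*Proof.* For $n\ge1$, $v_n$ is a sum over sets $A\subset\{1,\dots,n-1\}$ of cut points. The weight of $A$ is the product of the $f_j$ over the lengths $j$ of the pieces into which $A$ cuts $[0,n]$. So $v_nv'_n$ is a sum over pairs $(A,A')$. Let $e_n\in\mathcal P$ be the part of this sum with $A\cap A'=\emptyset$. Splitting a general pair at the points of $A\cap A'$ gives $\sum_n v_nv'_nz^n=1/(1-\sum_{n\ge1}e_nz^n)$. ∎

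Normalise the weights so that $u^{(i)}_0=1$, and define

$$F_i(z)=\mathbb E\Big[z^{N_i}\prod_{j=1}^iu^{(j)}_{N_j}s_j^{N_j}\Big].$$

We prove by induction that

$$F_i(z)=\frac{c_ie^{L_i}}{1-B_i(z)},\qquad B_i(z)=\sum_{n\ge1}f_{i,n}z^n,\tag{15}$$

where $c_i>0$ is a number, $L_i\in\mathcal P$ has no constant term, and $f_{i,n}\in\mathcal P$ contains only monomials of total degree at least $n$. The last condition makes all the substitutions below well defined. For $i=0$, take $c_0=1$ and $L_0=B_0=0$.

Assume (15). By (7),

$$\mathbb E\Big[z^{N_{i+1}}\prod_{j=1}^iu^{(j)}_{N_j}s_j^{N_j}\Big]=(2-z)^{-\delta}F_i\Big(\frac1{2-z}\Big)=\frac{c_ie^{L_i}}{D(z)},\tag{16}$$

where

$$D(z)=(2-z)^\delta-\sum_{n\ge1}f_{i,n}(2-z)^{\delta-n}.$$

This is where $0<\delta\le1$ is used. The nonconstant coefficients of $(2-z)^\delta$ are nonpositive, and all coefficients of $(2-z)^{\delta-n}$ are nonnegative for $n\ge1$. Therefore

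$$D(z)=D(0)-\sum_{k\ge1}d_kz^k,\qquad d_k\in\mathcal P,\qquad D(0)=2^\delta\big(1-B_i(1/2)\big).$$

Since $1/D(0)\in\mathcal P$, the coefficients $v_n$ of $D(0)/D(z)$ form a renewal sequence over $\mathcal P$. Expression (16) equals $c_{i+1}e^{L_{i+1}}\sum_nv_nz^n$, with

$$c_{i+1}=2^{-\delta}c_i,\qquad L_{i+1}=L_i-\log\big(1-B_i(1/2)\big)\in\mathcal P.$$

To obtain $F_{i+1}$, multiply $v_n$ by $u^{(i+1)}_n$ and replace $z$ by $s_{i+1}z$. The first operation preserves the renewal property, by Kaluza's theorem and Lemma 1. The second supplies the degree condition. This proves (15) for $i+1$.

Finally,

$$F_m(1)=c_me^{L},\qquad L=L_m-\log(1-B_m(1))\in\mathcal P.$$

The coefficients of $F_m(1)$ are summable, because the weights are bounded. Those of $L$ are bounded by those of $e^L$, so they are summable too. The generating function of the reweighted law is thus $\exp(L(s)-L(1,\dots,1))$, which is compound Poisson. ∎

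### 6.5 Proof of Theorem 4

The drift in (5) is locally Lipschitz with at most linear growth, so the equation has a pathwise unique non-exploding solution.

*Step 1: change of measure.* Let $Z$ solve $dZ=\delta\,dt+\sqrt{2Z}\,dW$, and put

$$M_T(\omega)=h(\omega(T))\exp\Big(-\int_0^TU(\omega(t))\,dt\Big).$$

The assumptions give $0<h\le1$ and $U\ge-\delta\ell(0)/2$. Since $xh''+\delta h'=Uh$, Itô's formula shows that $M_t(Z)$ is a martingale, bounded on bounded time intervals. Girsanov's theorem adds the drift $2xh'/h=-x\ell(x)$. For bounded functionals $F$ of the path on $[0,T]$, we thus have

$$\mathbb E_x[F(Y)]=\frac{\mathbb E_x[F(Z)M_T(Z)]}{h(x)}.\tag{17}$$

We shall use three consequences. The law of $Y$ depends weakly continuously on $x$. Under $\mathbb P_0$, the law of $Y(t)$ is equivalent to a gamma law for each $t>0$. Finally, $\mathbb E_0[\sup_{t\le T}Y(t)]<\infty$.

*Step 2: infinite divisibility.* The chain (7) has offspring mean $1$, offspring variance $2$, and immigration with mean $\delta$ and finite variance. By the functional limit theorem for critical branching processes with immigration [22], $Z_k(t)=N_{\lfloor kt\rfloor}/k$ converges weakly in the Skorokhod space to $Z$ started at zero.

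Let $T$ be a positive integer and $m=kT$. Choose

$$u^{(i)}_n=e^{-U(n/k)/k}\quad(1\le i<m),\qquad u_n^{(m)}=h(n/k).$$

These sequences are bounded and positive. They are log-convex because $U$ is concave and $\ell$ is nonincreasing. Their product along the chain equals $e^{U(0)/k}M_T(Z_k)$.

By Proposition 1, the law of $Z_k$ on $[0,T]$, reweighted by $M_T$, is ID. The functional $M_T$ is bounded, and it is continuous at continuous paths. By (17), the reweighted finite-dimensional laws converge to those of $Y$. This proves part 1.

*Step 3: the Lévy measure on paths.* A continuous ID process without Gaussian part has a unique $\sigma$-finite Lévy measure $\Lambda$ on $C[0,\infty)\setminus\{0\}$, whose projections give the finite-dimensional Lévy measures [8, Theorems 2.8 and 3.4, Corollary 2.18]. This applies to $Y$, which is nonnegative.

Write $\langle c,f\rangle=\sum_jc_jf(t_j)$ for a finite sum with all $c_j\ge0$. The support of each $Y(t)$ has left endpoint zero, so there is no deterministic component, and

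$$\mathbb E[e^{-\langle c,Y\rangle}]=\exp\Big(-\int(1-e^{-\langle c,f\rangle})\,\Lambda(df)\Big).\tag{18}$$

The measure $\Lambda$ is carried by nonnegative paths with $f(0)=0$.

Put $\theta_sf=f(s+\cdot)$ and $\tau(f)=\inf\{t:f(t)>0\}$. Fix $s>0$, let $c$ involve only times in $[0,s]$, and let $c'$ be arbitrary. For $z>0$, (18) gives

$$\frac{\mathbb E[e^{-zY(s)-\langle c,Y\rangle-\langle c',\theta_sY\rangle}]}{\mathbb E[e^{-zY(s)-\langle c,Y\rangle}]}=\exp\Big(-\int e^{-zf(s)-\langle c,f\rangle}\big(1-e^{-\langle c',\theta_sf\rangle}\big)\Lambda(df)\Big).$$

By the Markov property, the left-hand side is an average of $x\mapsto\mathbb E_x[e^{-\langle c',Y\rangle}]$. The averaging measure is proportional to $e^{-zx}\,\mathbb E[e^{-\langle c,Y\rangle};Y(s)\in dx]$, and it concentrates at zero as $z\to\infty$. The left-hand side therefore tends to $\mathbb E_0[e^{-\langle c',Y\rangle}]$.

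After this limit, take $\langle c,f\rangle=n\sum_{j\le n}f(q_j)$, where $(q_j)$ enumerates the rationals in $[0,s]$, and let $n\to\infty$. Dominated convergence gives

$$\int_{\{\tau\ge s\}}\big(1-e^{-\langle c',\theta_sf\rangle}\big)\Lambda(df)=\int\big(1-e^{-\langle c',f\rangle}\big)\Lambda(df).$$

By uniqueness, $\theta_s$ maps the restriction of $\Lambda$ to $\{\tau\ge s\}$ onto $\Lambda$.

Let $\Pi$ be the image of $\Lambda$ under $f\mapsto(\tau(f),\theta_{\tau(f)}f)$. We have shown that

$$\Pi((s+A)\times G)=\Pi(A\times G)$$

for all $s>0$, Borel sets $A\subset[0,\infty)$ and Borel sets of paths $G$. The sets $G_n=\{g:\int_0^1g>1/n\}$ increase and cover all the profiles $\theta_{\tau(f)}f$. Moreover,

$$\Pi([0,1]\times G_n)\le n\int\!\!\int_0^2f(t)\,dt\,\Lambda(df)=n\int_0^2\mathbb E[Y(t)]\,dt<\infty.$$

For $G\subset G_n$, the measure $\Pi(\cdot\times G)$ is therefore locally finite and shift invariant, hence a multiple of Lebesgue measure. It follows that $\Pi=ds\otimes Q$ for a measure $Q$ with $\lambda_n:=Q(G_n)<\infty$.

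*Step 4: the approximating shot noise.* Let $(\tau_k,R_k)$ be a Poisson process with intensity $ds\otimes Q$, and extend each $R_k$ by zero to negative times. Define

$$X_n(t)=\sum_{k:\,R_k\in G_n}R_k(t-\tau_k),\qquad X_\infty(t)=\sum_kR_k(t-\tau_k).$$

Each $X_n$ is continuous and is an excitatory shot noise of rate $\lambda_n$. By (18), $X_\infty$ has the finite-dimensional laws of $Y$. As $Y(1)$ has no atom at zero, $\lambda_n\to\infty$. We discard the finitely many indices with $\lambda_n=0$.

Identify $Y$ with the continuous modification of $X_\infty$. Almost surely, $X_n\le Y$ at rational times, and hence at all times. Let $\mathcal G_n$ be generated by the points with $R_k\in G_n$. Then

$$\mathbb E[Y(t)\mid\mathcal G_n]=X_n(t)+r_n(t),\qquad r_n(t)=\mathbb E[Y(t)-X_n(t)].$$

The functions $r_n$ are continuous by dominated convergence, and they decrease to zero. By Dini's theorem, they converge uniformly on $[0,T]$.

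Conditional expectations of an integrable random element of a separable Banach space converge, almost surely and in $L^1$, along any increasing sequence of $\sigma$-fields [23]. Applied in $C[0,T]$, this gives $X_n+r_n\to Y$, and therefore $X_n\to Y$, in both senses.

Since $X_n\le Y$, the firing time of $X_n$ is at least that of $Y$. If $Y(t)>S$, then $X_n(t)>S$ for all large $n$. The firing times thus decrease to that of $Y$, which proves part 2.

*Step 5: equilibrium.* The speed density of (5) is proportional to $x^{\delta-1}h(x)^2$. If it is integrable, its normalisation is the invariant law. The stationary solution is then the limit in law of the ID processes $Y(t+\cdot)$ as $t\to\infty$, and so it is ID. This proves part 3. ∎
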